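# Contracting Conditional Accelerated Lazy Gradient Methods for the Frank-Wolfe Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the Frank-Wolfe gap of a smooth convex function over a compact convex set can be reduced to $\epsilon$ with $O(1/\sqrt\epsilon)$ gradient evaluations and $O(1/\epsilon)$ calls to a weak separation oracle. Both bounds are optimal, and the first improves the $O(1/\epsilon)$ bound of conditional gradient methods. With stochastic gradients, $O(\epsilon^{-2}\log^2(1/\epsilon))$ samples and $O(1/\epsilon)$ oracle calls suffice. The main tool is an affine-invariant reduction from the gap to function values, which restarts a method on contracted copies of the feasible set.

## 1. Introduction

The conditional gradient (CG) method of Frank and Wolfe (1956) replaces projections by calls to a linear optimization (LO) oracle. It applies to the problem

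$$f^*:=\min_{x\in X}f(x),\tag{1.1}$$

where $X\subset\mathbb R^n$ is compact and convex with diameter $D>0$, and $f$ is convex with

$$\|f'(x)-f'(y)\|\le L\|x-y\|,\qquad x,y\in X.\tag{1.2}$$

Its standard termination criterion is the *Frank-Wolfe gap*

$$\operatorname{gap}_{f,X}(x):=\max_{y\in X}\langle f'(x),x-y\rangle\ \ge\ f(x)-f^*.\tag{1.3}$$

The gap can be checked from the point $x$ alone, with one gradient and one LO call. Throughout, $0<\epsilon\le LD^2$ and $H:=LD^2/\epsilon$. The CG method reaches gap $\epsilon$ with $O(H)$ calls to both the first-order (FO) oracle and the LO oracle (Jaggi, 2013).

For function values, fewer gradients suffice. Conditional gradient sliding (Lan and Zhou, 2016) attains $f(x)-f^*\le\epsilon$ with $O(\sqrt H)$ FO calls and $O(H)$ LO calls. Lan, Pokutta, Zhou and Zink (2017) combined it with the lazy method of Braun et al. (2016). Their algorithms CALGD and CALSGD use a weak separation oracle in place of the LO oracle. The latter needs $O(\sqrt H+\sigma^2D^2/\epsilon^2)$ calls to a stochastic first-order (SFO) oracle of variance $\sigma^2$.

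A key step of Lan et al. (2017) is to make the *inner* lazy procedure terminate with a small gap. Their *outer* method guarantees only a small function value. We ask whether the whole method can meet the criterion that it imposes on its subproblems, with the same oracle bounds.

The direct conversion loses a square. A point with $f(x)-f^*=\delta$ can have a gap of order $\sqrt{LD^2\delta}$, as $Lx^2/2$ on an interval shows. Running CALGD to accuracy $\delta\approx\epsilon/H$ therefore gives $O(H)$ gradients and $O(H^2)$ oracle calls, which is worse than plain CG. For CALSGD it gives $O(\epsilon^{-4})$ samples and $O(\epsilon^{-2})$ calls. Analyses of stochastic CG methods that bound the gap without convexity also use $O(\epsilon^{-2})$ LO calls. They need $O(\epsilon^{-4})$ samples (Reddi et al., 2016), or $O(\epsilon^{-3})$ under stronger smoothness assumptions (Yurtsever et al., 2019).

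With exact projections, the question is closely related to making gradients small (Nesterov, 2012; Kim and Fessler, 2021). The closest result is that of Lan, Ouyang and Zhang (2023), whose method gives gap $\epsilon$ after $O(\sqrt H)$ gradients and projections. For stochastic problems, Allen-Zhu (2018), Foster et al. (2019) and Alacaoglu (2026) use recursive regularization. These arguments locate a proximal point to within distance of order $\epsilon/(LD)$. By the standard bound, this takes $O(H^2)$ CG steps. Primal-dual methods (Nesterov, 2018) certify $f(x)-f^*$ through averaged gradients, which does not bound (1.3). The logarithmic oracle bounds of Halbey (2026) depend on the dimension, whereas ours do not.

**Contributions**

We answer the question affirmatively, up to a squared logarithm in the noise term. The table lists the cost of reaching gap $\epsilon$, in expectation for the last two rows.

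| Method | FO or SFO calls | LO or weak separation calls |
|---|---|---|
| CG | $O(H)$ | $O(H)$ |
| CALGD, accuracy $\epsilon/H$ | $O(H)$ | $O(H^2)$ |
| **Corollary 7** | $O(\sqrt H)$ | $O(H)$ |
| CALSGD, accuracy $\epsilon/H$ | $O(H+H^2\sigma^2D^2/\epsilon^2)$ | $O(H^2)$ |
| **Corollary 5** | $O(\sqrt H+\sigma^2D^2\log^2(2H)/\epsilon^2)$ | $O(H)$ |

The deterministic bounds are optimal. In the stochastic bound one logarithm is unavoidable, and we do not settle whether the second is.

Our methods contract the feasible set by a factor of two toward each approximate solution. A contraction halves the diameter, so it divides the curvature by four. It only doubles the weight with which later errors enter the gap. Thus the subproblems become easier at a geometric rate. Contracted sets appear in the contracting-point methods of Doikov and Nesterov (2023), which target function values. Our use of them can be viewed as a quantitative, iterated form of the segment argument in Minty's lemma (Minty, 1962).

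We also treat strongly convex and weakly convex problems. Finally, we show that in every norm, a polynomial complexity bound for function values implies the same bound for the gap, with no logarithmic loss.

### 1.1 Notation and terminology

The norm is Euclidean except in Subsection 4.3. For a compact convex set $Y$ we write $D_Y$ for its diameter, and set $\operatorname{gap}_{\phi,Y}(z):=\max_{y\in Y}\langle\phi'(z),z-y\rangle$. We also let $l_f(z;x):=f(z)+\langle f'(z),x-z\rangle$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

The weak separation oracle $\mathrm{LOsep}_Y(c,x,\Phi,\alpha)$ of Lan et al. (2017) takes $c\in\mathbb R^n$, $x\in Y$, $\Phi>0$ and $\alpha\ge1$. It gives one of two answers.

- A *positive call* returns $y\in Y$ with $\langle c,x-y\rangle>\Phi/\alpha$.
- A *negative call* certifies $\max_{y\in Y}\langle c,x-y\rangle\le\Phi$ and returns a maximizer.

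One LO call implements this oracle. Conversely, a call with $\Phi>\alpha\|c\|D_Y$ must be negative, so we count an exact LO call as a negative call.

## 2. Contracting Conditional Accelerated Lazy Stochastic Gradient Descent

In this section $f$ is accessed through an SFO oracle. At $z\in X$ it draws a fresh sample $\xi$ and returns $F'(z,\xi)$ with

$$\mathbb E[F'(z,\xi)]=f'(z),\qquad \mathbb E\|F'(z,\xi)-f'(z)\|^2\le\sigma^2.\tag{2.1}$$

### 2.1 The algorithm

The procedure $\mathrm{Slide}(Y,p,\lambda,N,B,\eta)$ of Subsection 2.2 approximately minimizes $f+\frac\lambda2\|\cdot-p\|^2$ over $Y$.

---
**Algorithm 1** Contracting CALSGD (C-CALSGD)

**Input:** $p_{-1}\in X$, an integer $S\ge0$, and parameters $\{\lambda_s\},\{N_s\},\{B_s\},\{\eta_s\}$. Set $X_0=X$.

**for** $s=0,\dots,S$ **do**

$$p_s=\mathrm{Slide}(X_s,p_{s-1},\lambda_s,N_s,B_s,\eta_s),\tag{2.2}$$

$$X_{s+1}=\tfrac12p_s+\tfrac12X_s.\tag{2.3}$$

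**Output:** $p_S$.

---

We make three observations. Firstly, $p_s\in X_{s+1}\subseteq X_s$, so all gradients are requested at feasible points.

Secondly, $X_s=a_s+2^{-s}X$, where $a_0=0$ and $a_{s+1}=(a_s+p_s)/2$. A call $\mathrm{LOsep}_{X_s}(c,a_s+2^{-s}x,\Phi,\alpha)$ is therefore one call $\mathrm{LOsep}_X(c,x,2^s\Phi,\alpha)$. Cached vertices of $X$ remain usable in all stages.

Thirdly, the sets $X_s$ need not contain a minimizer of (1.1). The gap over $X$ is recovered from the following identities.

**Lemma 1** *Let $Y'=(1-\omega)p+\omega Y$ with $p\in Y$ and $0<\omega\le1$. For every function $\phi$ differentiable at $z$,*

$$\omega\operatorname{gap}_{\phi,Y}(z)=\operatorname{gap}_{\phi,Y'}(z)+(1-\omega)\langle\phi'(z),p-z\rangle.\tag{2.4}$$

*In particular, for any points $p_s\in X_s$ and the sets (2.3),*

$$\operatorname{gap}_{f,X}(z)=2^S\operatorname{gap}_{f,X_S}(z)+\sum_{s=0}^{S-1}2^s\langle f'(z),p_s-z\rangle.\tag{2.5}$$

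**Proof** With $c=\phi'(z)$ we have $\min_{Y'}\langle c,\cdot\rangle=(1-\omega)\langle c,p\rangle+\omega\min_Y\langle c,\cdot\rangle$, which is (2.4). For $\omega=1/2$ it reads $\operatorname{gap}_{f,X_s}(z)=2\operatorname{gap}_{f,X_{s+1}}(z)+\langle f'(z),p_s-z\rangle$. Iterating gives (2.5). ∎

By convexity, $\langle f'(z),p_s-z\rangle\le f(p_s)-f(z)$. Hence function values control the sum in (2.5), and no square root is lost.

### 2.2 The lazy sliding procedures

The two procedures below are adaptations of known ones, and we prove the forms that we need. The first modifies the lazy CG procedure of Braun et al. (2016) and Lan et al. (2017). It starts at an LO solution, which removes the dependence on the size of the gradient. It also chains positive calls, which reduces the factor $\alpha^2$ in their bounds to $\alpha$.

---
**Procedure 1** $\mathrm{LCG}(\psi,Y,x,\tau)$

**Input:** a quadratic $\psi$ with Hessian $bI$, $b>0$, a point $x\in Y$, and $\tau>0$. Let $C=bD_Y^2$.

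1. Choose $u\in\operatorname{argmin}_{y\in Y}\langle\psi'(x),y\rangle$ and set $\Phi=C$.
2. While $\Phi>\tau$, start a *round*: halve $\Phi$, then alternate (a) and (b). The first negative call ends the round immediately.
   - (a) Set $c=\psi'(u)$ and $v=u$. While $\langle c,u-v\rangle<\Phi/2$, replace $v$ by $\mathrm{LOsep}_Y(c,v,\Phi/2,\alpha)$.
   - (b) Replace $u$ by $u+\frac{\Phi}{2C}(v-u)$.
3. Return $u$.

---

**Lemma 2** *Procedure 1 returns $u\in Y$ with $\operatorname{gap}_{\psi,Y}(u)\le\tau$. It makes at most $1+68\lceil\alpha\rceil C/\tau$ oracle calls, of which at most $1+\lceil\log_2\max\{1,C/\tau\}\rceil$ are negative.*

**Proof** After Step 1, the identity $\psi'(u)=\psi'(x)+b(u-x)$ gives $\operatorname{gap}_{\psi,Y}(u)\le C$. A negative call at the point $v$ gives

$$\operatorname{gap}_{\psi,Y}(u)\le\langle c,u-v\rangle+\Phi/2\le\Phi.$$

So the gap is at most $\Phi$ whenever the condition $\Phi>\tau$ is tested. This proves the first claim.

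After the halving in a round, we have $\psi(u)-\min_Y\psi\le2\Phi$. Step (b) has step size $\gamma=\Phi/(2C)\le1$ and decreases $\psi$ by at least $\gamma\Phi/2-\gamma^2C/2=\Phi^2/(8C)$. Thus (a) is executed at most $16C/\Phi+1\le17C/\Phi$ times in the round.

Each execution makes at most $\lceil\alpha\rceil$ calls, since a positive call increases $\langle c,u-v\rangle$ by more than $\Phi/(2\alpha)$. The last round has $\Phi>\tau/2$, so the values $1/\Phi$ sum to at most $4/\tau$. Finally, each round contains one negative call. ∎

The second procedure is CALSGD with a quadratic regularizer kept in the subproblem. Its step sizes are of the type used by Ghadimi and Lan (2012).

---
**Procedure 2** $\mathrm{Slide}(Y,p,\lambda,N,B,\eta)$

Set $x_0=y_0=p\in Y$ and $r(x)=\frac\lambda2\|x-p\|^2$. For $k=1,\dots,N$, let

$$\gamma_k=\tfrac2{k+1},\qquad\beta_k=\tfrac{3L}k+\tfrac{\lambda(k-1)}2,\qquad\tau_k=\tfrac{\eta N}{2k},$$

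and compute

$$\begin{aligned}
z_k&=(1-\gamma_k)y_{k-1}+\gamma_kx_{k-1},\qquad g_k=\tfrac1B\textstyle\sum_{j=1}^BF'(z_k,\xi_{k,j}),\\
\psi_k(x)&=\langle g_k,x\rangle+r(x)+\tfrac{\beta_k}2\|x-x_{k-1}\|^2,\\
x_k&=\mathrm{LCG}(\psi_k,Y,x_{k-1},\tau_k),\qquad y_k=(1-\gamma_k)y_{k-1}+\gamma_kx_k.
\end{aligned}$$

Return $y_N$.

---

**Lemma 3** *Let $Y\subseteq X$, and assume either $0<\lambda\le L$ or $\lambda=\sigma=0$. Let $p^*$ minimize $\phi=f+r$ over $Y$. Then*

$$\mathbb E[\phi(y_N)-\phi(p^*)]\le\frac{3L\|p-p^*\|^2}{N^2}+\eta+\frac{4\sigma^2}{\lambda BN},\tag{2.6}$$

*where the last term is zero if $\sigma=0$. On every sample path, the number of $\mathrm{LOsep}$ calls is at most*

$$N+68\lceil\alpha\rceil\,(6L+2\lambda N^2)D_Y^2/\eta.\tag{2.7}$$

**Proof** Put $\zeta_k=g_k-f'(z_k)$, $d_k=\|x_k-p^*\|^2$ and $h_k=\phi(y_k)-\phi(p^*)$. Smoothness and convexity give

$$\phi(y_k)\le(1-\gamma_k)\phi(y_{k-1})+\gamma_k\Big[l_f(z_k;x_k)+r(x_k)+\tfrac{L\gamma_k}2\|x_k-x_{k-1}\|^2\Big],$$

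$$l_f(z_k;x_k)\le f(p^*)+\langle g_k,x_k-p^*\rangle+\langle\zeta_k,p^*-x_k\rangle.$$

By Lemma 2, $\psi_k(x_k)\le\psi_k(p^*)-\frac{\beta_k+\lambda}2d_k+\tau_k$. Combining the three inequalities,

$$h_k\le(1-\gamma_k)h_{k-1}+\gamma_k\Big[\tfrac{\beta_k}2d_{k-1}-\tfrac{\beta_k+\lambda}2d_k+\tau_k+\langle\zeta_k,p^*-x_{k-1}\rangle+R_k\Big],$$

where $R_k=\langle\zeta_k,x_{k-1}-x_k\rangle-\frac{\beta_k-L\gamma_k}2\|x_k-x_{k-1}\|^2$.

Since $\beta_k-L\gamma_k\ge L/k+\lambda(k-1)/2\ge\lambda k/4$, we have $R_k\le2\|\zeta_k\|^2/(\lambda k)$. If $\sigma=0$, then simply $R_k\le0$.

Multiply the recursion by $k(k+1)/2$ and sum over $k$. The distance terms telescope because $k\beta_k=(k-1)(\beta_{k-1}+\lambda)$ for $k\ge2$. The inner products have mean zero, and $\mathbb E\|\zeta_k\|^2\le\sigma^2/B$. Hence

$$\tfrac{N(N+1)}2\,\mathbb E h_N\le\tfrac{3L}2d_0+\tfrac{\eta N^2}2+\tfrac{2N\sigma^2}{\lambda B},$$

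which implies (2.6). The bound (2.7) follows from Lemma 2 and

$$\frac{\beta_k+\lambda}{\tau_k}=\frac{6L+\lambda k(k+1)}{\eta N}\le\frac{6L+2\lambda N^2}{\eta N}.\qquad∎$$

### 2.3 The convergence properties of C-CALSGD

The regularization parameters will grow like $3^s$. Growth faster than $2^s$ makes the series in (2.5) converge. Growth slower than $4^s$ makes the oracle calls summable. Increasing regularization goes back to Allen-Zhu (2018). Inequality (2.12) below is an inexact form of the monotonicity of proximal residuals (Güler, 1991), which we show survives the contraction.

**Theorem 4** *Let $0<\lambda_0\le L$, $\lambda_s=3^s\lambda_0$, $S=\lfloor\log_3(L/\lambda_0)\rfloor$ and $\rho=\lambda_0D$. Let $m_0,\dots,m_S\ge6$ satisfy $\sum_s1/m_s\le1/2$, and suppose that*

$$N_s\ge6\sqrt{\frac{Lm_s}{\lambda_s}},\qquad\eta_s\le\frac{\rho^2}{3m_s\lambda_s},\qquad B_sN_s\ge\frac{12\sigma^2m_s}{\rho^2}.\tag{2.8}$$

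*Then the output of Algorithm 1 satisfies $\mathbb E[\operatorname{gap}_{f,X}(p_S)]\le14\lambda_0D^2$.*

**Proof** Let $p_s^*$ minimize $\phi_s=f+\frac{\lambda_s}2\|\cdot-p_{s-1}\|^2$ over $X_s$. Define

$$e_s=\phi_s(p_s)-\phi_s(p_s^*),\qquad q_s=\lambda_s(p_{s-1}-p_s^*),\qquad\delta_s=\frac{\rho^2}{m_s\lambda_s}.$$

Strong convexity gives $\|p_s-p_s^*\|^2\le2e_s/\lambda_s$. Since $\phi_s'(p_s^*)=f'(p_s^*)-q_s$, optimality of $p_s^*$ and convexity of $f$ give

$$f(x)\ge f(p_s^*)+\langle q_s,x-p_s^*\rangle,\qquad x\in X_s.\tag{2.9}$$

Expanding the quadratic term,

$$e_s=f(p_s)-f(p_s^*)-\langle q_s,p_s-p_s^*\rangle+\tfrac{\lambda_s}2\|p_s-p_s^*\|^2.\tag{2.10}$$

Together, (2.9) and (2.10) yield

$$f(p_s)-f(x)\le e_s+\langle q_s,p_s-x\rangle,\qquad x\in X_s.\tag{2.11}$$

We first bound the residuals $q_s$. Apply (2.9) at stage $s+1$ with $x=p_s\in X_{s+1}$, and apply (2.11) with $x=p_{s+1}^*\in X_s$. This gives

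$$\frac{\|q_{s+1}\|^2}{\lambda_{s+1}}\le f(p_s)-f(p_{s+1}^*)\le e_s+\frac{\langle q_s,q_{s+1}\rangle}{\lambda_{s+1}}.$$

Using $2\langle q_s,q_{s+1}\rangle\le\|q_s\|^2+\|q_{s+1}\|^2$, we obtain

$$\|q_{s+1}\|^2\le\|q_s\|^2+6\lambda_se_s.\tag{2.12}$$

We claim that, for $0\le s\le S$,

$$\mathbb E\|q_s\|^2\le4\rho^2,\qquad\mathbb Ee_s\le\delta_s.\tag{2.13}$$

Suppose this holds for all smaller indices. Since $\|q_0\|\le\rho$, (2.12) gives $\mathbb E\|q_s\|^2\le\rho^2(1+6\sum_{i<s}1/m_i)\le4\rho^2$. The set $X_s$ and the points $p_{s-1},p_s^*$ are determined before stage $s$. We may therefore apply Lemma 3 conditionally. With (2.8), it gives

$$\mathbb Ee_s\le\frac{12L\rho^2}{\lambda_s^2N_s^2}+\eta_s+\frac{4\sigma^2}{\lambda_sB_sN_s}\le\delta_s.$$

This proves (2.13).

Next we bound the sum in (2.5) at $z=p_S$. Write $\|w\|_{L^2}=(\mathbb E\|w\|^2)^{1/2}$. By (2.13) and $m_i\ge6$,

$$\|p_i-p_i^*\|_{L^2}\le\frac{\rho}{\sqrt3\,\lambda_i},\qquad\|p_i-p_{i-1}\|_{L^2}\le\frac{3\rho}{\lambda_i}.\tag{2.14}$$

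Hence $\|p_s-p_S\|_{L^2}\le\sum_{i>s}3\rho/\lambda_i\le3\rho/(2\lambda_s)$. Since $p_S\in X_s$, convexity, (2.11) and the Cauchy-Schwarz inequality show that

$$\mathbb E\langle f'(p_S),p_s-p_S\rangle\le\mathbb E[f(p_s)-f(p_S)]\le\delta_s+3\rho^2/\lambda_s.\tag{2.15}$$

It remains to bound the gap over $X_S$. For $v\in X_S$,

$$\langle f'(p_S),p_S-v\rangle=\langle f'(p_S)-f'(p_S^*)+q_S,\,p_S-v\rangle+\langle\phi_S'(p_S^*),p_S-v\rangle.$$

By optimality of $p_S^*$ and convexity, the last term is at most $\langle\phi_S'(p_S^*),p_S-p_S^*\rangle\le e_S$. Therefore

$$\operatorname{gap}_{f,X_S}(p_S)\le2^{-S}D\,\big(L\|p_S-p_S^*\|+\|q_S\|\big)+e_S.$$

As $L<3\lambda_S$, (2.13) and (2.14) imply

$$2^S\,\mathbb E[\operatorname{gap}_{f,X_S}(p_S)]\le(\sqrt3+2)\rho D+2^S\delta_S.\tag{2.16}$$

Insert (2.15) and (2.16) into (2.5), and use $\rho^2/\lambda_s=3^{-s}\rho D$. We get

$$\mathbb E[\operatorname{gap}_{f,X}(p_S)]\le\rho D\Big[\sqrt3+2+\sum_{s=0}^S\frac1{m_s}+3\sum_{s\ge0}(2/3)^s\Big]\le14\rho D.\qquad∎$$

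We now specify the parameters.

**Corollary 5** *Let $\lambda_0=\epsilon/(14D^2)$ and $m_s=6\min\{S+1,(s+1)^2\}$. Let $\eta_s$ satisfy (2.8) with equality. Let $N_s$, and then $B_s$, be the smallest positive integers satisfying (2.8). Then $\mathbb E[\operatorname{gap}_{f,X}(p_S)]\le\epsilon$. On every sample path, the numbers of SFO and $\mathrm{LOsep}_X$ calls are, respectively,*

$$O\left\{\sqrt{\frac{LD^2}\epsilon}+\frac{\sigma^2D^2}{\epsilon^2}\log^2\frac{2LD^2}\epsilon\right\}\quad\text{and}\quad O\left\{\frac{\alpha LD^2}\epsilon\right\}.\tag{2.17}$$

*Only $O(\sqrt H\log(2H))$ of the latter calls are negative.*

**Proof** We have $\sum_s1/m_s\le(1+\pi^2/6)/6<1/2$, so Theorem 4 applies. Since $L/\lambda_0=14H$ and $N_s\le7\sqrt{Lm_s/\lambda_s}$,

$$\sum_sN_s=O\Big(\sqrt H\sum_s(s+1)3^{-s/2}\Big)=O(\sqrt H).$$

Also $B_sN_s\le N_s+12\sigma^2m_s/\rho^2$, where $\rho=\epsilon/(14D)$ and $\sum_sm_s\le6(S+1)^2$. This proves the SFO bound.

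For the second bound, $\lambda_sN_s^2\le49Lm_s$ gives

$$\frac{(6L+2\lambda_sN_s^2)D_{X_s}^2}{\eta_s}=O\big(m_s^2(3/4)^sH\big)=O\big((s+1)^4(3/4)^sH\big).$$

These terms sum to $O(H)$, and (2.7) applies. The same estimate shows that $C/\tau=O(H)$ in every call of Procedure 1. Lemma 2 then bounds the negative calls. ∎

Unlike for function values, a logarithm in (2.17) is necessary. Suppose that $f$ is convex on $\mathbb R^n$ and has a minimizer $x^*$ within distance $R$ of $x_0$. Let $X$ be the ball of radius $2R$ around $x_0$. It contains the ball of radius $R$ around $x^*$, so

$$\operatorname{gap}_{f,X}(z)\ge\langle f'(z),z-x^*\rangle+R\|f'(z)\|\ge R\|f'(z)\|.\tag{2.18}$$

Foster et al. (2019, Theorem 2) consider methods without internal randomization and $\epsilon'\le LR/8$. They prove that $\mathbb E\|f'(z)\|\le\epsilon'$ requires $\Omega\big(\sqrt{LR/\epsilon'}+(\sigma/\epsilon')^2\log(LR/\epsilon')\big)$ SFO calls. Taking $\epsilon'=\epsilon/R$ shows that, for $H\ge128$, the first bound in (2.17) is optimal up to one logarithm in its noise term.

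## 3. Deterministic C-CALSGD

When $\sigma=0$, regularization can be dropped. What remains is a reduction that accepts any method for function values.

---
**Algorithm 2** Contracting CALGD (C-CALGD)

**Input:** $S\ge1$ and tolerances $\delta_0,\dots,\delta_{S-1}$. Set $X_0=X$.

**for** $s=0,\dots,S-1$ **do** find $p_s\in X_s$ with $f(p_s)-\min_{X_s}f\le\delta_s$, and define $X_{s+1}$ by (2.3).

**Output:** $z\in\operatorname{argmin}_{x\in X_S}\langle f'(p_{S-1}),x\rangle$.

---

**Theorem 6** *The output of Algorithm 2 satisfies*

$$\operatorname{gap}_{f,X}(z)\le\sum_{s=0}^{S-1}2^s\delta_s+2^{-S}LD^2.$$

**Proof** Since $z\in X_s$, we have $\langle f'(z),p_s-z\rangle\le f(p_s)-f(z)\le\delta_s$. For $v\in X_S$, the choice of $z$ and the inclusion $p_{S-1}\in X_S$ give

$$\langle f'(z),z-v\rangle\le\langle f'(z)-f'(p_{S-1}),z-v\rangle\le4^{-S}LD^2.$$

Now apply (2.5). ∎

**Corollary 7** *Let $p_{-1}\in X$ and*

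$$S=\lceil\log_2(2H)\rceil,\qquad\delta_s=\frac\epsilon{6\cdot3^s},\qquad N_s=\Big\lceil6\sqrt{(3/4)^sH}\Big\rceil.\tag{3.1}$$

*Compute $p_s=\mathrm{Slide}(X_s,p_{s-1},0,N_s,1,\delta_s/2)$ in Algorithm 2. Then $\operatorname{gap}_{f,X}(z)\le\epsilon$. The method makes at most $45\sqrt H+S+1$ FO calls and $O(\alpha H)$ calls to $\mathrm{LOsep}_X$.*

**Proof** By (2.6), the error in stage $s$ is at most $3L4^{-s}D^2/N_s^2+\delta_s/2\le\delta_s$. Theorem 6 bounds the gap by $\epsilon/2+\epsilon/2$. The number of gradients is

$$1+\sum_sN_s\le1+S+\frac{6\sqrt H}{1-\sqrt3/2}.$$

By (2.7), stage $s$ makes $N_s+O(\alpha(3/4)^sH)$ oracle calls, and these sum to $O(\alpha H)$. ∎

Since the gap dominates $f(z)-f^*$, lower bounds for function values apply to it. In high dimension, $\Omega(\sqrt H)$ gradients are necessary even if projections are available (Nemirovski and Yudin, 1983). Methods that form convex combinations of oracle outputs need $\Omega(H)$ LO calls (Jaggi, 2013; Lan, 2013). Thus, for fixed $\alpha$, Corollary 7 attains both lower bounds at once.

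## 4. Generalizations to other optimization problems

We first consider strongly convex objectives, and then non-convex objectives with bounded negative curvature. The last subsection states the reduction in general form.

### 4.1 Strongly convex optimization

Let $\sigma=0$, and let $f$ be $\mu$-strongly convex on $X$. If $\epsilon>\mu D^2$, Corollary 7 already uses $O(\sqrt{L/\mu})$ gradients. We therefore assume $\epsilon\le\mu D^2$.

**Theorem 8** *Algorithm 2 can be implemented so that $\operatorname{gap}_{f,X}(z)\le\epsilon$, with*

$$O\left\{\sqrt{\frac L\mu}\,\log\frac{2\mu D^2}\epsilon\right\}\quad\text{FO calls and}\quad O(\alpha H)\quad\mathrm{LOsep}_X\text{ calls}.$$

**Proof** Use $S$, $\delta_s$ and $N_s$ from (3.1), and let $\bar N=\lceil6\sqrt{L/\mu}\rceil$. By (2.6), $\mathrm{Slide}(Y,p,0,\bar N,1,\delta/2)$ has error at most $\delta$ whenever $\|p-p^*\|^2\le6\delta/\mu$. This condition holds if $\delta\ge\mu D^2/6$. By strong convexity, it also holds if $f(p)-\min_Yf\le3\delta$.

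Let $t$ be the least integer with $3^t\epsilon\ge\mu D^2$. In stage $0$, make successive runs on $X$ with targets $3^t\delta_0,3^{t-1}\delta_0,\dots,\delta_0$, each starting at the previous output.

For $s\ge1$, the inclusions $p_{s-1}\in X_s\subseteq X_{s-1}$ give $f(p_{s-1})-\min_{X_s}f\le3\delta_s$. Hence one run of $\min\{\bar N,N_s\}$ iterations suffices in stage $s$.

There are $O(\log(2\mu D^2/\epsilon))$ indices $s$ with $(3/4)^sH>L/\mu$, and each costs at most $\bar N$ gradients. The other stages cost $O(S+\sqrt{L/\mu})$ in total. Since $S\le2+\log_2(L/\mu)+\log_2(\mu D^2/\epsilon)$, the FO bound follows.

That bound is itself $O(H)$. The remaining terms in (2.7) form geometric series with sum $O(\alpha H)$. ∎

### 4.2 Weakly convex stochastic optimization

Without convexity, the gap is the usual measure of stationarity. Assume (1.2) and (2.1), and replace convexity of $f$ by convexity of $f+\frac\ell2\|\cdot\|^2$, where $0<\ell\le L$. Let $x_0\in X$ satisfy $f(x_0)-f^*\le V$ with $V>0$, and assume $\epsilon\le\ell D^2$.

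---
**Algorithm 3** C-CALSGD for weakly convex problems

Set $\omega=\epsilon/(3\ell D^2)$ and $T=\lceil9\ell D^2V/\epsilon^2\rceil$.

**for** $t=0,\dots,T-1$ **do** let $x_{t+1}$ be the output of Corollary 5, with accuracy $\omega\epsilon/3$, for

$$f_t=f+\tfrac\ell2\|\cdot-x_t\|^2\quad\text{over}\quad Y_t=(1-\omega)x_t+\omega X.$$

**Output:** $z$ drawn uniformly from $x_1,\dots,x_T$.

---

**Theorem 9** *Algorithm 3 satisfies $\mathbb E[\operatorname{gap}_{f,X}(z)]\le\epsilon$. Its numbers of SFO and $\mathrm{LOsep}_X$ calls are, respectively,*

$$O\left\{T\Big(\sqrt{\frac L\ell}+\frac{\sigma^2D^2}{\epsilon^2}\log^2\frac{2L}\ell\Big)\right\}\quad\text{and}\quad O\left\{\frac{\alpha TL}\ell\right\}.$$

**Proof** The function $f_t$ is convex and $2L$-smooth, and $D_{Y_t}=\omega D$. The value of $H$ for each subproblem is thus $2L(\omega D)^2/(\omega\epsilon/3)=2L/\ell$. The counts follow from (2.17).

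By (2.4), convexity of $f_t$, and the relations $f_t(x_t)=f(x_t)$ and $f_t\ge f$,

$$\omega\operatorname{gap}_{f_t,X}(x_{t+1})\le\operatorname{gap}_{f_t,Y_t}(x_{t+1})+(1-\omega)\big(f(x_t)-f(x_{t+1})\big).$$

Moreover, $\|x_{t+1}-x_t\|\le\omega D$, so

$$\operatorname{gap}_{f,X}(x_{t+1})\le\operatorname{gap}_{f_t,X}(x_{t+1})+\ell\omega D^2.$$

Averaging over $t$ and taking expectations gives $\mathbb E[\operatorname{gap}_{f,X}(z)]\le\epsilon/3+V/(\omega T)+\epsilon/3\le\epsilon$. ∎

For $\sigma=0$ and $\epsilon^2\le\ell D^2V$, this gives $O(\sqrt{L\ell}\,D^2V/\epsilon^2)$ gradients and $O(\alpha LD^2V/\epsilon^2)$ oracle calls. The first bound is that of Lan, Ouyang and Zhang (2023) for gradient norm $\epsilon/D$ in unconstrained problems. The second is that of the non-convex CG method (Lacoste-Julien, 2016), which uses as many gradients as LO calls.

### 4.3 General norms and variational inequalities

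Let $\|\cdot\|$ now be any norm, with dual norm $\|\cdot\|_*$, and let $D$ be measured in it. Fix $\nu\in(0,1]$. Let $\mathcal G(M)$ denote either the gradients of convex functions on $X$ or the monotone operators on $X$, in both cases subject to

$$\|G(x)-G(y)\|_*\le M\|x-y\|^\nu,\qquad x,y\in X.$$

Define the weak and strong gaps

$$W_G(p)=\max_{x\in X}\langle G(x),p-x\rangle,\qquad\operatorname{gap}_G(z)=\max_{x\in X}\langle G(z),z-x\rangle.$$

If $G=f'$, then $W_G(p)\le f(p)-f^*$. A method may use several oracles, each of which either evaluates $G$ (or $f$) or depends only on $X$.

**Theorem 10** *Suppose that, for all $M,\delta>0$ and $G\in\mathcal G(M)$, a method finds $p\in X$ with $\mathbb E[W_G(p)]\le\delta$ using at most*

$$A_i\big(1+(MD^{1+\nu}/\delta)^{b_i}\big)$$

*calls to its $i$-th oracle, where $b_i>0$. Then, for $\epsilon\le MD^{1+\nu}$, one can find $z\in X$ with $\mathbb E[\operatorname{gap}_G(z)]\le\epsilon$ using*

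$$O\big(A_i(MD^{1+\nu}/\epsilon)^{b_i}\big)$$

*calls to the $i$-th oracle, for all $i$ simultaneously, plus one evaluation of $G$ and one LO call. The constants depend only on $\nu$ and $b_i$.*

**Proof** Put $K=MD^{1+\nu}/\epsilon$, $\theta=2^{-\nu/2}$, $S=\lceil\nu^{-1}\log_2(2K)\rceil$ and $\delta_s=\frac\epsilon2(1-\theta)(\theta/2)^s$. For $X_s=a_s+2^{-s}X$, the operator

$$G_s(u)=2^{-s}G(a_s+2^{-s}u),\qquad u\in X,$$

belongs to $\mathcal G(2^{-s(1+\nu)}M)$. Apply the method to $G_s$ with accuracy $\delta_s$, obtaining $u_s$. Set $p_s=a_s+2^{-s}u_s$ and define $X_{s+1}$ by (2.3). Then

$$\max_{x\in X_s}\langle G(x),p_s-x\rangle=W_{G_s}(u_s).$$

Let $z$ minimize $\langle G(p_{S-1}),\cdot\rangle$ over $X_S$. As in Theorem 6, its strong gap over $X_S$ is at most $M(2^{-S}D)^{1+\nu}$. Identity (2.5) holds with $G(z)$ in place of $f'(z)$, and $z\in X_s$ for every $s\le S$. Therefore

$$\mathbb E[\operatorname{gap}_G(z)]\le2^{-S\nu}MD^{1+\nu}+\sum_{s<S}2^s\delta_s\le\epsilon.$$

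Stage $s$ makes at most $A_i\big(1+(2K\theta^s/(1-\theta))^{b_i}\big)$ calls to oracle $i$. Summing gives $O(A_i(S+K^{b_i}))=O(A_iK^{b_i})$. ∎

We record three consequences.

Firstly, let $X$ be the simplex in $\mathbb R^n$, and let $f$ be $L$-smooth in the $\ell_1$ norm. The entropic accelerated method reaches function error $\delta$ in $O(1+\sqrt{L\log n/\delta})$ steps (Nesterov, 2005). Hence $O(\sqrt{L\log n/\epsilon})$ gradients suffice for Frank-Wolfe gap $\epsilon$.

Secondly, let $G$ be monotone and $L$-Lipschitz, and let $X$ carry a $1$-strongly convex distance generating function of range $\Theta$. Mirror-prox reaches weak gap $\delta$ in $O(1+L\Theta/\delta)$ steps (Nemirovski, 2004). Hence $O(L\Theta/\epsilon)$ steps suffice for strong gap $\epsilon$ in every such geometry.

Thirdly, (2.18) holds in any norm, with $\|f'(z)\|_*$ on the right. So every polynomial bound for function values over a norm ball gives a bound of the same order for the gradient norm. Dedicated non-Euclidean methods for small gradients are due to Diakonikolas and Guzmán (2021), Kim et al. (2023) and Pelleriti et al. (2026). We claim no new exponents in their settings. The addition here is a single reduction that works in every norm and loses no logarithm.
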